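# A Sharp Logarithmic Gap Between Worst-Case Orthogonal and Minimal Projections, with Application to Lipschitz Moduli in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we measure the worst-case cost of using orthogonal projections in $\mathbb R^n$ endowed with an arbitrary norm. Assume that every subspace is the range of a projection of norm at most $\rho$, where $1\le\rho\le\sqrt n$. We prove that the Banach–Mazur distance to the Euclidean space is at most $700\,\rho\log(\mathrm e\sqrt n/\rho)$. Hence, for one suitable inner product, all orthogonal projections obey this bound. A random construction shows that both statements are optimal, up to an absolute factor, whenever $\rho\ge\log^2n$. In particular, the quotient between the distance and the largest relative projection constant has maximal order exactly $\log n$. As an application, the same sharp factor separates the best orthogonal rule from the best unrestricted rule in projection-based estimates of the Lipschitz modulus of the optimal value of linear programs under tilt perturbations.

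**Keywords** Orthogonal projections · Projection constants · Banach–Mazur distance · Lipschitz modulus · Linear programming

**Mathematics Subject Classification** 46B07 · 46B20 · 15A60 · 90C31 · 90C05

## 1 Introduction

This paper is motivated by the work of Cánovas, Gisbert, Klatte and Parra [2] on the Lipschitz modulus of the optimal value of a linear program. Under tilt perturbations, they determine this modulus up to a factor: the norm of the orthogonal projection on the row space of the constraints. They also bound that factor, uniformly in the subspace, by the distortion between the given norm and the Euclidean one [2, Lemma 1].

The same approach works with any inner product, and even with an oblique projection tailored to each row space. For a normed space $X=(\mathbb R^n,\|\cdot\|_X)$, these two options lead to two constants. The first, $\omega(X)$, is the worst norm of an orthogonal projection for the best inner product. It is comparable to the Banach–Mazur distance $d(X)$ from $X$ to the Euclidean space. The second, $\lambda(X)$, is the worst norm of a minimal projection. We ask how far apart they can be.

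This is a quantitative form of the complemented subspace problem. Lindenstrauss and Tzafriri [15] proved that a Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space. In infinite dimension, a bound on the distance which is quadratic in $\lambda$ can be found in Kadets and Mityagin [9]. Dimension-free bounds for finite-dimensional spaces go back to Figiel, Lindenstrauss and Milman [4], and Kalton [11] revisited both settings. As far as we know, these general estimates grow at least quadratically in $\lambda$, so they add nothing to $d(X)\le\sqrt n$ once $\lambda(X)\ge n^{1/4}$. The reader is referred to [13,19] for background, and to [1] for a comparison of orthogonal and minimal projections on particular subspaces.

We show that the dependence is linear up to a logarithm, and that this logarithm is necessary. Specifically, for real spaces we provide:

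- The inequality $d(X)\le700\,\lambda(X)\log(\mathrm e\sqrt n/\lambda(X))$, valid for every norm (Theorem 2).
- For $\max\{1,\log^2n\}\le\rho\le\sqrt n$, norms with $\lambda(X)\le\rho$ and $d(X)$ of order $\rho\log(\mathrm e\sqrt n/\rho)$ (Theorem 3). For smaller $\rho$ we do not determine the optimal order.
- The exact order, $\log n$, of the largest possible values of $d(X)/\lambda(X)$ and $\omega(X)/\lambda(X)$ (Corollary 2).
- The corresponding comparison of worst-case guarantees for projection-based estimates of the Lipschitz modulus (Corollary 3).

The upper bound uses two known ideas. One is the control of $d(X)$ by determinants, from the theory of weak Hilbert spaces [5,16,17]. The other is the link between projections and eigenvalues of nuclear operators [8]. Over the complex field they combine directly, since a spectrum can be rotated by a scalar. Over the reals, projections only detect real parts of eigenvalues, and Lemma 2 overcomes this obstacle. The main contribution is the matching construction, which to our knowledge is new. It uses random vectors in the spirit of Gluskin [7], but spreads them evenly over many scales. All the scales contribute to the distance, while their total contribution to any projection constant is comparable to that of a single scale.

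The paper is organized as follows. Section 2 gathers notation and known results. Section 3 relates $\lambda$, $\omega$ and $d$ to linear programming. Section 4 proves the upper bound, and Section 5 establishes its sharpness. Section 6 contains the conclusions.

## 2 Notation and Preliminaries

Vectors are columns and the prime denotes transposition. We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $\delta_a$ for the canonical basis vectors. The spectral, Hilbert–Schmidt and trace norms of a matrix are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. Logarithms are natural unless a base is shown. The letter $C$ denotes positive absolute constants, which may change from line to line.

Let $X=(\mathbb R^n,\|\cdot\|_X)$ have unit ball $B_X$, with polar $B_X^\circ$. Operator norms on $X$ are also written $\|\cdot\|_X$. For a nonzero subspace $H$, put
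$$\lambda(H,X):=\min\{\|P\|_X: P\text{ is a linear projection onto }H\},$$
$$\lambda_k(X):=\sup_{1\le\dim H\le k}\lambda(H,X),\qquad\lambda(X):=\lambda_n(X).$$
Given an inner product, let $P_H$ be the orthogonal projection onto $H$, and let $\alpha,\beta$ be the best constants in
$$\alpha\langle x,x\rangle^{1/2}\le\|x\|_X\le\beta\langle x,x\rangle^{1/2}.\tag{1}$$
Then $\omega(X)$ and $d(X)$ are the infima, over all inner products, of $\sup_H\|P_H\|_X$ and $\beta/\alpha$, respectively. Clearly $\lambda(X)\le\omega(X)\le d(X)$. The second infimum is attained, and
$$d(X)^2=\min_{Q\succ0}\Big(\max_{x\in B_X}x'Qx\Big)\Big(\max_{y\in B_X^\circ}y'Q^{-1}y\Big).\tag{2}$$

We appeal to the following classical facts.

**(F1)** One has $\lambda_k(X)\le\sqrt k$ [10]. Also, $d(X)\le\sqrt n$, and $d(\ell_p^n)=n^{1/p-1/2}$ for $1\le p\le2$ (see [19]).

**(F2)** A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s>0$ with probability at most $\exp(-s^2/(2\kappa^2))$. The same holds with a median in place of the mean [14].

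**(F3)** If $k\le M$, the $k$ singular values of a $k\times M$ standard Gaussian matrix are within $\sqrt k+s$ of $\sqrt M$ with probability at least $1-2\exp(-s^2/2)$ [3, Theorem II.13].

**(F4)** Passing to the upper or lower triangular part, strict or not, of an $M\times M$ matrix, $M\ge2$, multiplies its spectral norm by at most $C\log M$ [12].

On the optimization side, we consider the program
$$\pi:\ \operatorname{Inf}\ c'x\quad\text{subject to}\quad a_t'x\le b_t,\ t\in T,\tag{3}$$
where $T$ is finite and $H:=\operatorname{span}\{a_t,\ t\in T\}\ne\{0\}$. Its feasible set, optimal set and optimal value are $\mathcal F(b)$, $\mathcal F^{op}(\pi)$ and $\vartheta(c,b)$. The variable $x$ is measured with an arbitrary norm $\|\cdot\|$, and $c$ with the dual norm $\|\cdot\|_*$.

For solvable $\pi$, let $\vartheta_b^R$ be the restriction of $\vartheta(\cdot,b)$ to $\mathcal C:=-\operatorname{cone}\{a_t,\ t\in T\}$, and let $\operatorname{lip}\vartheta_b^R(c)$ be its Lipschitz modulus at $c$. For any linear projection $P$ onto $H$, define
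$$\mathcal E_P^{op}(\pi):=\operatorname{extr}\big(\mathcal F^{op}(\pi)\cap P'(\mathbb R^n)\big),\qquad e_P(\pi):=\max_{x\in\mathcal E_P^{op}(\pi)}\|x\|.$$
Our point of departure is the following result.

**Theorem 1** (see [2, Theorem 3] and [6, Theorem 4.1]) *Let $\pi$ be solvable, and let $P$ be the orthogonal projection onto $H$ for the usual inner product. Then*
$$\frac{e_P(\pi)}{\|P\|_*}\le\operatorname{lip}\vartheta_b^R(c)\le e_P(\pi).\tag{4}$$

## 3 Worst-case accuracy of projection-based estimates

We first check that the norm of a projection is exactly the worst-case loss in (4).

**Proposition 1** *Estimate (4) holds for every linear projection $P$ onto $H$. Moreover, given $H$ and $P$, some solvable program with row space $H$ satisfies $e_P(\pi)=\|P\|_*$ and $\operatorname{lip}\vartheta_b^R(c)=1$.*

**Proof** The map $P'$ projects along $H^\perp$ onto $W:=P'(\mathbb R^n)$. Hence $\mathcal F(b)=(\mathcal F(b)\cap W)+H^\perp$, and the polyhedron $\mathcal F(b)\cap W$ contains no lines. For $u\in\mathcal C\subset H$, the value $\vartheta(u,b)$ is the minimum of $u'v$ over the vertices $v$ of this polyhedron. When $u$ is near $c$, only the vertices in $\mathcal E_P^{op}(\pi)$ matter. Writing $q(v):=\max\{u'v:u\in H,\ \|u\|_*\le1\}$, we obtain
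$$\operatorname{lip}\vartheta_b^R(c)\le\max_{v\in\mathcal E_P^{op}(\pi)}q(v).$$
In fact equality holds. The rows active at such a vertex $v$ span $H$, and their negatives generate a convex cone containing $c$ on which $\vartheta(u,b)=u'v$. The point $c$ is a limit of interior points of this cone relative to $H$, and at those points the modulus is $q(v)$.

Now $q(v)\le\|v\|$. For $v\in W$ we have $u'v=(Pu)'v$ for all $u$, so that $\|v\|\le\|P\|_*\,q(v)$. This proves (4).

Finally, choose $z$ with $\|z\|=1$ and $\|P'z\|=\|P\|_*$, and put $v:=P'z$. Let $(a_t)$ be a basis of $H$, $b_t:=a_t'v$ and $c:=-\sum_ta_t$. Then $\mathcal E_P^{op}(\pi)=\{v\}$ and $q(v)=q(z)\le1$. By (4), $q(v)=1$. □

A *projection rule* assigns to each nonzero subspace a projection onto it. It is *orthogonal* if all these projections are orthogonal for one inner product. Its *ratio* is the smallest $\rho$ such that $e_P(\pi)\le\rho\operatorname{lip}\vartheta_b^R(c)$ for all solvable programs (3), where $P$ is the projection assigned to the row space.

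Let $X=(\mathbb R^n,\|\cdot\|_*)$. By Proposition 1, the best ratio among all rules is $\lambda(X)$, and the infimum among orthogonal rules is $\omega(X)$. The next result turns [2, Lemma 1] into a two-sided estimate.

**Proposition 2** *For every inner product, with $\alpha$ and $\beta$ as in (1),*
$$\frac{\beta}{2\alpha}\le\sup_H\|P_H\|_X\le\frac12\Big(1+\frac\beta\alpha\Big).$$
*Consequently, $d(X)/2\le\omega(X)\le(1+d(X))/2$.*

**Proof** The map $2P_H-I$ preserves the inner product, so its norm on $X$ is at most $\beta/\alpha$. This gives the upper bound.

Take $u,v$ with $\langle u,u\rangle=\langle v,v\rangle=1$, $\|u\|_X=\alpha$, $\|v\|_X=\beta$ and $\langle u,v\rangle\ge0$. A norming functional of $v$ has norm at most $\beta$ for the inner product and takes the value $\beta$ at $v$. Hence it equals $\beta\langle v,\cdot\rangle$. For $H=\operatorname{span}\{u+v\}$ we have $P_Hu=(u+v)/2$, and so $\|P_Hu\|_X\ge\beta\langle v,P_Hu\rangle\ge\beta/2$. □

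**Example 1** In [2, Example 2] one has $\beta/\alpha=\sqrt{26}$ and $\sup_H\|P_H\|_*=(1+\sqrt{26})/2$. Thus the upper bound in Proposition 2 can be attained.

## 4 A logarithmic upper bound

We pass from projections to the distance through the *Grothendieck numbers*
$$\Gamma_k:=\max\Big\{\big|\det(y_i'x_j)_{i,j\le k}\big|^{1/k}: x_j\in B_X,\ y_i\in B_X^\circ\Big\}.$$
The first lemma is known in substance (see [5,17]). We prove it in the form that we need.

**Lemma 1** $d(X)\le\mathrm e\sum_{k=1}^n\Gamma_k/k$.

**Proof** Let $\mathcal A:=\operatorname{conv}\{xx':x\in B_X\}$ and $\mathcal B:=\operatorname{conv}\{yy':y\in B_X^\circ\}$, which are compact. By (2), the arithmetic–geometric mean inequality and the minimax theorem [18],
$$2d(X)\le\inf_{Q\succ0}\max_{\mathcal A\times\mathcal B}\operatorname{tr}(AQ+BQ^{-1})=\max_{\mathcal A\times\mathcal B}\inf_{Q\succ0}\operatorname{tr}(AQ+BQ^{-1}).$$
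The last infimum is at most $2\|A^{1/2}B^{1/2}\|_{\rm tr}$. For positive definite $A,B$, take $Q=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$. In general, add $\varepsilon I$ to both matrices and let $\varepsilon\to0$.

Write a maximizing pair as convex combinations $A=\sum_jp_jx_jx_j'$ and $B=\sum_iq_iy_iy_i'$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A^{1/2}B^{1/2}$, so that $d(X)\le\sum_k\sigma_k$. The matrix $W:=(\sqrt{q_ip_j}\,y_i'x_j)$ has the same nonzero singular values. By the Cauchy–Binet formula,
$$\sigma_k^{2k}\le\sum_{|I|=|J|=k}(\det W_{IJ})^2\le\Gamma_k^{2k}\sum_{|I|=k}\prod_{i\in I}q_i\sum_{|J|=k}\prod_{j\in J}p_j\le\frac{\Gamma_k^{2k}}{(k!)^2}.$$
Since $k!\ge(k/\mathrm e)^k$, we get $\sigma_k\le\mathrm e\,\Gamma_k/k$. □

The next lemma shows that changing the signs of some rows moves a substantial part of the spectrum away from the imaginary axis.

**Lemma 2** *Let $A$ be a real $k\times k$ matrix with $|\det A|=1$ whose principal minors all have modulus at most $1$. Then there is a diagonal matrix $\Xi$, with diagonal entries $\xi_r=\pm1$, such that the eigenvalues $\mu_r$ of $\Xi A$ satisfy*
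$$\sum_{r=1}^k|\operatorname{Re}\mu_r|\ge\frac k{64}.$$

**Proof** Consider the real polynomial
$$p_\Xi(z):=\det(I+z\Xi A)=\prod_r(1+z\mu_r)=\sum_{J\subset\{1,\dots,k\}}z^{|J|}\det A_{JJ}\prod_{r\in J}\xi_r.$$
For $|z|=1$, the average of $|p_\Xi(z)|^2$ over all signs is $\sum_J(\det A_{JJ})^2$, which does not depend on $z$. Hence, for some $\Xi$,
$$|p_\Xi(\mathrm i)|^2\ge\frac1{2\pi}\int_0^{2\pi}|p_\Xi(\mathrm e^{\mathrm i\theta})|^2\,d\theta\ge\mathcal M^2,\qquad\mathcal M:=\prod_r\max\{1,|\mu_r|\}.\tag{5}$$
The last inequality holds because, by Jensen's formula, $\mathcal M$ is the geometric mean of $|p_\Xi|$ on the unit circle. For the same reason, $\mathcal M\le2^k$.

Put $\nu_r:=\mu_r$ if $|\mu_r|\le1$, and $\nu_r:=1/\mu_r$ otherwise. Since
$$|p_\Xi(\mathrm i)|^2=|p_\Xi(\mathrm i)p_\Xi(-\mathrm i)|=\prod_r|1+\mu_r^2|=\mathcal M^2\prod_r|1+\nu_r^2|,$$
inequality (5) gives $\prod_r|1+\nu_r^2|\ge1$. Therefore
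$$k\le\sum_r|1+\nu_r^2|^2=k+\sum_r\big(4(\operatorname{Re}\nu_r)^2-2|\nu_r|^2+|\nu_r|^4\big).$$
As $|\nu_r|\le1$, it follows that $4\sum_r(\operatorname{Re}\nu_r)^2\ge\sum_r|\nu_r|^2$.

Moreover, $\prod_r|\nu_r|=|\det A|\,\mathcal M^{-2}\ge4^{-k}$, so that $\sum_r|\nu_r|^2\ge k/16$. It remains to observe that $|\operatorname{Re}\mu_r|\ge|\operatorname{Re}\nu_r|\ge(\operatorname{Re}\nu_r)^2$. □

**Lemma 3** *For $1\le k\le n$, one has $\Gamma_k\le128\,\lambda_k(X)$.*

**Proof** Since $\lambda_k(X)$ is nondecreasing in $k$, we may assume $\Gamma_k=\max_{j\le k}\Gamma_j$. Take $x_j,y_i$ attaining $\Gamma_k$. Lemma 2 applies to $A:=(y_i'x_j)/\Gamma_k$ and provides signs $\xi_r$. The nonzero eigenvalues of $U:=\sum_r\xi_rx_ry_r'$ are the numbers $\Gamma_k\mu_r$. Replacing $\Xi$ by $-\Xi$ if necessary, we may assume that their positive real parts add up to at least $k\Gamma_k/128$.

Let $H$ be the real invariant subspace of $U$ associated with the eigenvalues of positive real part. Then $1\le\dim H\le k$. For any projection $P$ onto $H$, the map $UP$ has range in $H$ and agrees with $U$ on $H$. Thus
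$$\frac{k\Gamma_k}{128}\le\operatorname{tr}(U|_H)=\operatorname{tr}(UP)=\sum_r\xi_ry_r'Px_r\le k\|P\|_X.\qquad\square$$

**Theorem 2** *Every real $n$-dimensional normed space satisfies*
$$d(X)\le350\sum_{k=1}^n\frac{\lambda_k(X)}k\le700\,\lambda(X)\log\frac{\mathrm e\sqrt n}{\lambda(X)}.$$

**Proof** The first inequality follows from Lemmas 1 and 3, since $128\,\mathrm e<350$. Write $\lambda=\lambda(X)$. By (F1), $\lambda\le\sqrt n$ and
$$\sum_{k=1}^n\frac{\lambda_k(X)}k\le\int_0^n\frac{\min\{\sqrt s,\lambda\}}s\,ds=2\lambda+\lambda\log\frac n{\lambda^2}.\qquad\square$$

Under a power bound on the projection constants, the logarithm disappears.

**Corollary 1** *Let $Y$ be a real Banach space and $\gamma,K>0$. If, for every $k$, each $k$-dimensional subspace of $Y$ is the range of a projection of norm at most $Kk^\gamma$, then every $n$-dimensional subspace $X$ of $Y$ satisfies $d(X)\le350Kn^\gamma\max\{1,1/\gamma\}$.*

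**Proof** Restricting the projections to $X$ gives $\lambda_k(X)\le Kk^\gamma$. Now apply the first inequality of Theorem 2. □

**Remark 1** Suppose that $B_X$ is a polytope, and that the vertices $x_j$ of $B_X$ and $y_i$ of $B_X^\circ$ are listed. By (2), $d(X)^2$ is the value of the semidefinite program
$$\min\{s: x_j'Qx_j\le s,\ Q\succeq y_iy_i'\ \text{ for all }i,j\}.$$
This program yields an inner product attaining $d(X)$. By Theorem 2, it also determines $\lambda(X)$ within a factor of order $\log n$.

## 5 Sharpness of the logarithm

In this section, we construct norms for which Theorem 2 cannot be improved.

### 5.1 Two deterministic lemmas

The first lemma is the usual trace duality for minimal projections (see, e.g., [19]).

**Lemma 4** *Assume that for every $U\in\mathcal U:=\operatorname{conv}\{xy':x\in B_X,\ y\in B_X^\circ\}$ there is an invertible $Q$ with $\|QUQ^{-1}\|_{\rm tr}\le\rho$. Then $\lambda(X)\le\rho$.*

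**Proof** Under the pairing $\operatorname{tr}(UP)$, the set $\mathcal U$ is the dual unit ball of the operator norm on $X$. The projections onto a nonzero subspace $H$ form an affine set at distance $\lambda(H,X)$ from the origin. By the Hahn–Banach theorem, some $U\in\mathcal U$ satisfies $\operatorname{tr}(UP)=\lambda(H,X)$ for all these projections.

Take $Q$ as in the assumption, and let $\Pi$ be the usual orthogonal projection onto $QH$. Then $Q^{-1}\Pi Q$ is a projection onto $H$, whence $\lambda(H,X)=\operatorname{tr}(QUQ^{-1}\Pi)\le\rho$. □

The second lemma allows us to replace one factorization of a matrix by another, through a change of coordinates with controlled condition number.

**Lemma 5** *Let $F,G\in\mathbb R^{p\times M}$ and $\tilde F,\tilde G\in\mathbb R^{q\times M}$ satisfy $F'G=\tilde F'\tilde G$, and let $\kappa\ge1$. Then there is a symmetric $p\times p$ matrix $Q$ with spectrum in $[\kappa^{-1},\kappa]$ such that, for all $z\in\mathbb R^M$,*
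$$|QFz|^2\le|\tilde Fz|^2+\kappa^{-2}|Fz|^2,\qquad|Q^{-1}Gz|^2\le|\tilde Gz|^2+\kappa^{-2}|Gz|^2.$$

**Proof** Let $(A\ \ B)$ be the first block row of the orthogonal projection of $\mathbb R^p\times\mathbb R^q$ onto $\{(Fz,\tilde Fz):z\in\mathbb R^M\}$. By assumption, this projection annihilates every $(Gz,-\tilde Gz)$. Hence
$$(I-A)F=B\tilde F,\qquad AG=B\tilde G.$$
Also $0\preceq A\preceq I$ and $BB'=A-A^2$, so $B=(A-A^2)^{1/2}V$ with $\|V\|_{\rm op}\le1$.

Take an orthonormal eigenbasis $(u_r)$ of $A$, with eigenvalues $s_r$. Put $\theta_r:=\sqrt{(1-s_r)/s_r}\in[0,\infty]$. The previous identities give
$$u_r'Fz=\theta_r^{-1}u_r'V\tilde Fz\ \text{ if }\theta_r>0,\qquad u_r'Gz=\theta_r\,u_r'V\tilde Gz\ \text{ if }\theta_r<\infty.$$
Let $Qu_r:=\bar\theta_ru_r$, where $\bar\theta_r$ is $\theta_r$ truncated to $[\kappa^{-1},\kappa]$.

If $\theta_r\ge\kappa^{-1}$, then $\bar\theta_r\le\theta_r$ and $|u_r'QFz|\le|u_r'V\tilde Fz|$. Otherwise $|u_r'QFz|=\kappa^{-1}|u_r'Fz|$. Summing squares proves the first inequality. The second follows in the same way, distinguishing $\theta_r\le\kappa$ from $\theta_r>\kappa$. □

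### 5.2 Random vectors with many scales

Fix positive integers $L$ and $N$, and put
$$N_l:=2^lN\ \ (1\le l\le L),\qquad n_0:=\sum_{l=1}^LN_l,\qquad R:=2^{L+5},\qquad M:=RN.$$
Note that $M\ge16n_0$. Let $Z_1,Z_2$ be independent $n_0\times M$ standard Gaussian matrices, and let $D$ be block diagonal with blocks $N_l^{-1/2}I_{N_l}$. Define
$$F:=DZ_1,\qquad G:=DZ_2,\qquad K:=F'G.$$
The columns of $F$ and $G$ are $f_i=(f_i^l)_l$ and $g_j=(g_j^l)_l$, with $f_i^l,g_j^l\in\mathbb R^{N_l}$. Thus $K=\sum_lK^l$, where $K_{ij}^l:=(f_i^l)'g_j^l$.

We introduce a second factorization of each $K^l$, in which vectors whose index is much smaller than $N_l$ are short. For $a\le N_l$, let $w_{l,a}:=(\max\{a,N\}/N_l)^{1/4}$. Define in $(\mathbb R^{N_l})^3$
$$\hat f_i^l:=\Big(\mathbf 1_{i>N_l}\,f_i^l,\ \ \mathbf 1_{i\le N_l}\,w_{l,i}\delta_i,\ \ \sum_{a\le\min\{i-1,N_l\}}\frac{K_{ia}^l}{w_{l,a}}\delta_a\Big),$$
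$$\hat g_j^l:=\Big(\mathbf 1_{j>N_l}\,g_j^l,\ \ \sum_{a\le\min\{j,N_l\}}\frac{K_{aj}^l}{w_{l,a}}\delta_a,\ \ \mathbf 1_{j\le N_l}\,w_{l,j}\delta_j\Big).$$
The three components account for the cases $\min\{i,j\}>N_l$, $\ i\le\min\{j,N_l\}$ and $j\le\min\{i-1,N_l\}$. Exactly one of these occurs, so
$$(\hat f_i^l)'\hat g_j^l=K_{ij}^l,\qquad1\le l\le L.\tag{6}$$

We add the blocks $\hat f_i^0:=L^{-1/2}f_i$ and $\hat g_j^0:=L^{-1/2}g_j$. Let $\hat F$ and $\hat G$ have columns $\hat f_i:=(\hat f_i^l)_{l=0}^L$ and $\hat g_j:=(\hat g_j^l)_{l=0}^L$. The subscript $[m]$ selects the columns of index at most $m$. Observe that $\hat F_{[m]}$ and $\hat G_{[m]}$ depend only on $F_{[m]}$ and $G_{[m]}$.

For any integer $m\ge1$, an *$m$-pattern* is a matrix $S\in\{0,\pm1\}^{M\times M}$ with at most $m$ nonzero entries, all in positions with $i,j\le m$. For such $S$, put
$$\Phi_{m,S}:=\|\hat FS\hat G'\|_{\rm tr}+\sqrt{m/L}\,\big(\|\hat F_{[m]}\|_{\rm HS}+\|\hat G_{[m]}\|_{\rm HS}\big).$$
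The essential feature of the next estimate is that it does not depend on $L$.

**Lemma 6** *For every $m$-pattern $S$, one has $\mathbb E\,\Phi_{m,S}\le Cm$.*

**Proof** Let $\bar m:=\max\{m,N\}$ and $\alpha_0=\beta_0:=1$. For $l\ge1$, put
$$\alpha_l:=\min\{1,\bar m/N_l\}^{1/4},\qquad\beta_l:=\min\{1,N_l/\bar m\}^{1/4}.$$
Since $N_l$ grows geometrically, $\sum_{l=0}^L\alpha_l\beta_l\le C$. We claim that, for $i,j\le m$ and $0\le l\le L$,
$$(\mathbb E|\hat f_i^l|^4)^{1/4}\le C\alpha_l,\qquad(\mathbb E|\hat g_j^l|^4)^{1/4}\le C\alpha_l.\tag{7}$$
We have $\mathbb E|f_i^l|^4\le3$ and $\mathbb E(K_{ia}^l)^4\le9/N_l^2$. The first bound settles the block $l=0$. For $l\ge1$, the first component of $\hat f_i^l$ vanishes unless $\alpha_l=1$, and the second has norm at most $\alpha_l$. By Minkowski's inequality, the squared length of the third has $L_2$-norm at most
$$\frac3{N_l}\sum_{a\le\min\{m,N_l\}}\Big(\frac{N_l}a\Big)^{1/2}\le6\alpha_l^2.$$
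The same argument applies to $\hat g_j^l$, which proves (7). In particular, $\mathbb E\|\hat F_{[m]}\|_{\rm HS}^2$ and $\mathbb E\|\hat G_{[m]}\|_{\rm HS}^2$ are at most $CLm$.

Now consider the block $W^{lh}:=\sum_{i,j}S_{ij}\hat f_i^l(\hat g_j^h)'$ of $\hat FS\hat G'$. Multiplying each $f_i$ and $g_j$ by signs $\varepsilon_i$ and $\eta_j$ preserves their joint distribution. It transforms $\hat f_i^l$ into $\varepsilon_i\Delta\hat f_i^l$, where $\Delta$ is a diagonal sign matrix independent of $i$. For $l\ge1$, its entries on the three components are $1$, $\varepsilon_a$ and $\eta_a$, and for $l=0$ it is the identity. The analogous statement holds for $\hat g_j^h$.

It follows that the Hilbert–Schmidt inner product of two distinct summands of $W^{lh}$ has mean zero. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\|W^{lh}\|_{\rm HS}^2=\sum_{i,j}S_{ij}^2\,\mathbb E|\hat f_i^l|^2|\hat g_j^h|^2\le Cm\,\alpha_l^2\alpha_h^2.$$
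The rank of $W^{lh}$ is at most $m$, and at most $3N_l$ if $l\ge1$. Since $N_l\ge N$, it is at most $3m\beta_l^4$ in all cases. Likewise it is at most $3m\beta_h^4$, and hence at most $3m\beta_l^2\beta_h^2$. Therefore
$$\mathbb E\|W^{lh}\|_{\rm tr}\le\sqrt{3m}\,\beta_l\beta_h\,\mathbb E\|W^{lh}\|_{\rm HS}\le Cm\,\alpha_l\beta_l\,\alpha_h\beta_h.$$
Summing over $l$ and $h$ completes the proof. □

By a *relabeling* we mean a permutation of the columns of $F$ together with a possibly different permutation of the columns of $G$. After a relabeling, $\hat F$ and $\hat G$ are built anew from the permuted columns.

**Lemma 7** *There is an absolute constant $L_0$ such that, if $L\ge L_0$, $\tau\ge1$ and $N\ge2^{20L}\tau^4$, some realization of $(Z_1,Z_2)$ has the following properties:*

(i) *$\|K\|_{\rm tr}\ge ML/4$;*

(ii) *$|f_i^l|\le2$ and $|g_j^l|\le2$ for all $i,j$ and $1\le l\le L$;*

(iii) *each row of $K$ is within Euclidean distance $4^{-L}$ of the cube $[-\tau^{-2},\tau^{-2}]^M$;*

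(iv) *$\Phi_{m,S}\le Cm$ for every relabeling, every $m\ge1$ and every $m$-pattern $S$.*

**Proof** We show that the probability of failure tends to $0$ as $L\to\infty$, uniformly in $N$ and $\tau$. Note that $R\le32N^{1/20}$.

By (F3), with probability at least $1-4\mathrm e^{-M/32}$, all singular values of $Z_1$ and $Z_2$ lie in $[\sqrt M/2,2\sqrt M]$. Call this event $\Omega$. On $\Omega$,
$$\|K\|_{\rm tr}=\|Z_1'D^2Z_2\|_{\rm tr}\ge\frac M4\operatorname{tr}D^2=\frac{ML}4,$$
which is (i). By (F2), property (ii) fails with probability at most $2LM\mathrm e^{-N/2}$.

For (iii), condition on a matrix $F$ satisfying its part of (ii). The entries of the $i$-th row of $K$ are then independent centered Gaussians of variance $\sum_l|f_i^l|^2/N_l\le4/N$. Since $(|s|-\tau^{-2})_+\le\tau^2s^2/4$, the squared distance of this row to the cube has mean at most
$$3M\tau^4/N^2\le96\cdot2^{-19L}.$$
By (F2), the distance exceeds $10\cdot2^{-9L}+N^{-1/4}$ with probability at most $\exp(-\sqrt N/8)$. This threshold is smaller than $4^{-L}$, and a union bound over the $M$ rows gives (iii).

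For (iv), fix a relabeling, $m$ and $S$. On $\Omega$ we have $\|F\|_{\rm op},\|G\|_{\rm op}\le2\sqrt R$ and $\|K^l\|_{\rm op}\le4R$. Since $R^{-1/4}\le w_{l,a}\le1$, (F4) yields
$$\|\hat F\|_{\rm op},\ \|\hat G\|_{\rm op}\le CLR^{5/4}\log M\le CR^2\log M.$$
Measure all matrices, and $(Z_1,Z_2)$, in the Hilbert–Schmidt norm. Then $F$ and $G$ are $N^{-1/2}$-Lipschitz functions of $(Z_1,Z_2)$. On $\Omega$, the family $(K^l)_l$ is $C\sqrt{R/N}$-Lipschitz, and so $\hat F$ and $\hat G$ are $CRN^{-1/2}$-Lipschitz there.

We now use $\|S\|_{\rm HS}\le\sqrt m$, the inequality $\|ASB'\|_{\rm tr}\le\|A\|_{\rm HS}\|S\|_{\rm HS}\|B\|_{\rm op}$ and its transposed version. They show that the Lipschitz constant of $\Phi_{m,S}$ on $\Omega$ is at most
$$C\sqrt m\,R^3N^{-1/2}\log M\le\sqrt m\,N^{-1/4},$$
provided that $L_0$ is large.

Extend $\Phi_{m,S}|_\Omega$ to the whole Gaussian space with the same Lipschitz constant. By Lemma 6, Markov's inequality and $\mathbb P(\Omega)\ge3/4$, the extension has a median not exceeding $C_1m$, with $C_1$ absolute. Then (F2) gives
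$$\mathbb P\big(\Omega\cap\{\Phi_{m,S}>(C_1+1)m\}\big)\le\exp(-m\sqrt N/2).$$

The variable $\Phi_{m,S}$ depends on the relabeling only through the first $\min\{m,M\}$ terms of each permutation, which leaves at most $M^{2m}$ possibilities. The number of $m$-patterns is at most $(3M^2)^m$. Hence the probability that $\Omega$ occurs and (iv) fails is at most
$$\sum_{m\ge1}\big(3M^4\mathrm e^{-\sqrt N/2}\big)^m,$$
which tends to $0$. □

### 5.3 The extremal norms

**Proposition 3** *There are absolute constants $L_0\in\mathbb N$ and $C_0\ge\mathrm e$ such that, for every integer $L\ge L_0$, every $\tau\ge L$ and every $n\ge2^{22L}\tau^4$, some real $n$-dimensional normed space $X$ satisfies*
$$\lambda(X)\le C_0\tau^2\qquad\text{and}\qquad d(X)\ge\tau^2L/5.$$

**Proof** Take $L_0\ge7$ as in Lemma 7, let $N:=\lceil2^{20L}\tau^4\rceil$, and fix a realization given by that lemma. Since $n_0+M\le68\cdot2^{21L}\tau^4\le n$, we may write $\mathbb R^n=\mathbb R^{n_0}\times\mathbb R^M\times\mathbb R^{n-n_0-M}$.

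By (iii), there are vectors $r_i=(r_{ij})_j\in\mathbb R^M$ with $|r_i|\le4^{-L}$ and $|K_{ij}-r_{ij}|\le\tau^{-2}$. Put
$$x_i:=\tau(f_i,-2^Lr_i,0),\qquad y_j:=\tau(g_j,2^{-L}\delta_j,0).$$
Then $x_i'y_j=\tau^2(K_{ij}-r_{ij})\in[-1,1]$. Define $X$ through its unit ball
$$B_X:=\operatorname{conv}\big(B_2\cup\{\pm x_i\}_{i\le M}\big)\cap\{x:|y_j'x|\le1,\ j\le M\}.$$
Thus $x_i\in B_X$, $y_j\in B_X^\circ$, and
$$B_X\subset\operatorname{conv}(B_2\cup\{\pm x_i\}),\qquad B_X^\circ\subset\operatorname{conv}(B_2\cup\{\pm y_j\}).\tag{8}$$

*The distance.* If $Q$ attains the minimum in (2), writing $x_i'y_j=(Q^{1/2}x_i)'(Q^{-1/2}y_j)$ shows that $\|(x_i'y_j)\|_{\rm tr}\le M\,d(X)$. On the other hand, (i) gives
$$\|(x_i'y_j)\|_{\rm tr}\ge\tau^2\Big(\|K\|_{\rm tr}-\sum_i|r_i|\Big)\ge\tau^2M\big(L/4-4^{-L}\big).$$
Hence $d(X)\ge\tau^2L/5$.

*The projection constants.* We verify the assumption of Lemma 4. By (8), each $U\in\mathcal U$ can be written as
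$$U=\sum_{i,j}\Theta_{ij}x_iy_j'+\sum_ix_iu_i'+\sum_jv_jy_j'+U_0,\tag{9}$$
where
$$\sum_{i,j}|\Theta_{ij}|+\sum_i|u_i|+\sum_j|v_j|+\|U_0\|_{\rm tr}\le1.$$

We choose a relabeling adapted to (9). List the positions $(i_1,j_1),(i_2,j_2),\dots$ by nonincreasing $|\Theta_{ij}|$, and the indices $i_1^*,i_2^*,\dots$ by nonincreasing $|u_i|$. Renumber the indices $i$ in order of first appearance in $i_1,i_1^*,i_2,i_2^*,\dots$. Renumber the indices $j$ analogously, using $|v_j|$. For every $m$, the first $m$ terms of each list now involve only indices not exceeding $2m$.

Let $S_m$ carry the signs of $\Theta$ on the first $m$ listed positions and vanish elsewhere. It is a $2m$-pattern. Summation by parts gives $\Theta=\sum_m\gamma_mS_m$, with $\gamma_m\ge0$ and $\sum_mm\gamma_m\le1$. By (iv),
$$\|\hat F\Theta\hat G'\|_{\rm tr}\le C.\tag{10}$$
Property (iv) also gives
$$\sum_{s\le m}|\hat f_{i_s^*}|\le\sqrt m\,\|\hat F_{[2m]}\|_{\rm HS}\le Cm\sqrt L,$$
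and similarly for $\hat G$. Another summation by parts yields
$$\sum_i|u_i|\,|\hat f_i|+\sum_j|v_j|\,|\hat g_j|\le C\sqrt L.\tag{11}$$

By (6), Lemma 5 applies with $\kappa=\sqrt L$ and with $\tilde F,\tilde G$ formed by the blocks $1,\dots,L$ of $\hat F,\hat G$. Taking the blocks of index $0$ into account, we get a symmetric $Q$ with spectrum in $[L^{-1/2},L^{1/2}]$ such that
$$|QFz|\le|\hat Fz|,\qquad|Q^{-1}Gz|\le|\hat Gz|\qquad\text{for all }z.$$
Hence $QF=V_1\hat F$ and $Q^{-1}G=V_2\hat G$ for some contractions $V_1,V_2$. Extend $Q$ by the identity to $\mathbb R^n$.

By (ii), $|Qf_i|$ and $|Q^{-1}g_j|$ are at most $2L$. The middle components of $x_i$ and $y_j$ have length at most $\tau2^{-L}$. Estimating the terms of (9) separately, we obtain
$$\begin{aligned}\|QUQ^{-1}\|_{\rm tr}\le{}&\tau^2\big(\|\hat F\Theta\hat G'\|_{\rm tr}+4L2^{-L}+4^{-L}\big)\\&+\tau\sqrt L\Big(\sum_i|u_i|\,|\hat f_i|+\sum_j|v_j|\,|\hat g_j|+1\Big)+L.\end{aligned}$$
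By (10) and (11), the right-hand side is at most $C(\tau^2+\tau L+L)$. Since $\tau\ge L$, this is at most $C_0\tau^2$, and Lemma 4 finishes the proof. □

**Theorem 3** *For every $n$ and every $\rho\in[1,\sqrt n]$, there is a real $n$-dimensional normed space $X$ with*
$$\lambda(X)\le\rho\qquad\text{and}\qquad d(X)\ge\frac\rho C\,\min\Big\{\sqrt\rho,\ \log\frac{\mathrm e\sqrt n}\rho\Big\}.$$

**Proof** Put $\tau:=\sqrt{\rho/C_0}$ and $s:=\min\{\tau,\frac1{22}\log_2(n/\tau^4)\}$. Since $n/\tau^4\ge(\mathrm e\sqrt n/\rho)^2$, the minimum in the statement is at most $Cs$.

If $s\ge L_0$, apply Proposition 3 with $L=\lfloor s\rfloor$. Otherwise that minimum is bounded by an absolute constant. In this case take $X=\ell_p^n$ with $n^{1/p-1/2}=\rho$, for which $\lambda(X)\le d(X)=\rho$ by (F1). □

Combining Theorems 2 and 3 with Proposition 2, we obtain the announced exact orders. Here $\asymp$ means equality up to absolute factors, and $X$ ranges over the real $n$-dimensional normed spaces.

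**Corollary 2** (i) *If $\max\{1,\log^2n\}\le\rho\le\sqrt n$, then*
$$\sup_{\lambda(X)\le\rho}\omega(X)\asymp\sup_{\lambda(X)\le\rho}d(X)\asymp\rho\log\frac{\mathrm e\sqrt n}\rho.$$
(ii) *For $n\ge2$,*
$$\sup_X\frac{\omega(X)}{\lambda(X)}\asymp\sup_X\frac{d(X)}{\lambda(X)}\asymp\log n.$$

**Proof** By Proposition 2, $\omega(X)\asymp d(X)$. The upper bounds follow from Theorem 2, because $\rho\mapsto\rho\log(\mathrm e\sqrt n/\rho)$ increases on $[1,\sqrt n]$. In case (i) we have $\log(\mathrm e\sqrt n/\rho)\le\frac32\sqrt\rho$, so Theorem 3 gives the lower bound. For (ii), use Theorem 3 with $\rho=n^{1/4}$. □

Applying these results to $X=(\mathbb R^n,\|\cdot\|_*)$, and recalling Proposition 1, we return to linear programming.

**Corollary 3** *Let $1\le\rho\le\sqrt n$.*

(i) *For any norm on the decision space $\mathbb R^n$, if some projection rule has ratio at most $\rho$, then some orthogonal rule has ratio at most $700\,\rho\log(\mathrm e\sqrt n/\rho)$.*

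(ii) *If $\rho\ge\log^2n$, there is a norm for which some projection rule has ratio at most $\rho$, while every orthogonal rule has ratio at least $C^{-1}\rho\log(\mathrm e\sqrt n/\rho)$.*

## 6 Conclusions

This paper compares two ways of projecting in a real space with an arbitrary norm: orthogonally, for one well-chosen inner product, or optimally on each subspace. Theorem 2 shows that their worst-case norms differ by at most a logarithmic factor, and Theorem 3 shows that this factor cannot be reduced. Together they determine, up to absolute constants, the largest distance to the Euclidean space compatible with projection constants at most $\rho$, for $\max\{1,\log^2n\}\le\rho\le\sqrt n$.

For linear programs under tilt perturbations, the worst-case ratio of a projection-based estimate of the Lipschitz modulus equals the norm of the projection (Proposition 1). Hence the orthogonal approach of [2], once the inner product is adapted to the norm, is within a factor of order $\log n$ of every projection rule. For some norms this loss does occur (Corollary 3).

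The comparison concerns worst cases over all subspaces, and not each subspace individually. The constants have not been optimized, and the extremal norms are random rather than explicit. For $\rho<\log^2n$, Theorem 3 gives spaces with distance at least of order $\rho^{3/2}$, and our upper and lower bounds need not match.
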